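# The Largest Stable Housing Market on Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a housing market grows by invitation, no mechanism can be incentive compatible (IC), individually rational (IR), and also stable or Pareto optimal. Earlier work therefore requires stability and optimality only for special groups, such as sets of mutual friends. We ask how far such guarantees can extend when the mechanism may choose the groups. Call a group *protected* if the mechanism is stable on it for all preference profiles, or Pareto optimal on it for all preference profiles.

We answer this question asymptotically for sparse random networks with one initiator, under dominant-strategy IC and IR. On the Erdős–Rényi network with fixed mean degree $c>1$, the answer is governed by $\alpha=1-(1+\ln c)/c$, the peak prevalence of an epidemic with reproduction number $c$. In the large-population limit, every mechanism protects an expected fraction $O(s^2\alpha^s)$ of the groups of size $s$, and its largest protected group contains at most an $\alpha$ fraction of the agents. A polynomial-time mechanism that knows neither $c$ nor the population size protects a fraction $\Omega(\alpha^s)$ of the groups, and it attains the size bound when the invitations reach the giant component. We also determine the optimal size for sparse block models with positive link rates. For uniformly random trees on $m$ agents inside a sufficiently larger population, the optimal expected size is $\sqrt m$ up to a logarithmic factor.

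## 1 Introduction

In a housing market on a network, agents learn of the market from their neighbors, and each participant chooses whom to invite [5]. Invitations are meant to create a large market. However, a newcomer may take the house that her inviter wanted. For this reason Top Trading Cycles (TTC), the standard solution for a fixed population [14], does not give agents an incentive to invite.

Song, Yang and Zhao [15] ask for the best stability and optimality that are compatible with this incentive. They propose stable-cc and optimal-cc, which rule out improvements by complete components, that is, by cliques of the network. They also show that these requirements cannot be extended to all cliques with one missing edge.

This leaves the scale of the possible guarantees open. With high probability, a sparse random network has no clique of four agents, so a guarantee for cliques covers almost none of its groups. At the same time, a counterexample for one shape of group does not stop a mechanism from protecting almost all groups, or one group that contains almost everyone.

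We therefore allow the protected groups to depend on the whole network in any way, and we measure their number and size. Our main result is that on $G(n,c/n)$ both are determined by

$$\alpha(c)=1-\frac{1+\ln c}{c}.$$

This constant has a simple meaning. Suppose the organizer reads the agents' invitation lists one at a time. Agents who have been invited, but whose lists are still unread, have had no influence on who is present. They can safely trade with each other. Their number rises and falls like the number of infected people in an epidemic, and its peak is about $\alpha(c)n$. The main task is to prove that no mechanism does better, even one that reads every list first, compares the lists and punishes agents who appear to hide neighbors.

Our results, all for IC and IR mechanisms with one initiator, are as follows.

- On $G(n,c/n)$ with fixed $c>1$, the best limiting expected fraction of protected groups of size $s$ lies between $\Omega(\alpha(c)^s)$ and $O(s^2\alpha(c)^s)$.
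- On every sparse block model with positive link rates, the best size of a protected group is asymptotically the value of an explicit concave program, provided that the invitations reach a linear number of agents. For $G(n,c/n)$ this size is $\alpha(c)n$ (Table 1).
- On a uniformly random tree with $m$ agents, in a population of at least $10m\ln m$, the best expected size lies between $\Omega(\sqrt m)$ and $O(\sqrt m\log m)$.

All the positive results use one family of mechanisms, Batched Trading Cycles, which is both stable and optimal on each of its batches.

**Table 1.** Limiting fractions of the population in $G(n,c/n)$, when the initiator lies in the giant component.

| Mean degree $c$ | 2 | 5 | 10 | 50 |
|---|---|---|---|---|
| Agents reached by invitation | 0.797 | 0.993 | >0.999 | >0.999 |
| Largest clique | 0 | 0 | 0 | 0 |
| **Largest group that can be protected under IC and IR** | **0.153** | **0.478** | **0.670** | **0.902** |

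## 2 Related Work

Invitation incentives were introduced for auctions by Li et al. [8], and for housing markets by Kawasaki et al. [5] and Zheng et al. [18]. For a fixed population, TTC is the only strategy-proof, IR and Pareto optimal mechanism [10], and these properties become incompatible once invitations are strategic [5]. Weaker stability notions have been studied for neighboring pairs [5], cliques [15, 16] and paths from the root of a tree [17]. The impossibility proofs in this literature use fixed small networks. Our Lemma 4.2 extends the three-agent example used in [15, 16, 18] to two sets of inviters. We know of no earlier bound on the number or size of the groups that an arbitrary mechanism can protect on large random networks.

The ingredients of our mechanism are familiar. Diffusion auctions have processed a network layer by layer [9], and Lesca [7] runs TTC on the parts of a partition in an online market. Our analysis of the mechanism uses the standard exploration of a random graph [4], whose peak is that of the Kermack–McKendrick epidemic [6]. Our main contribution is the matching bound over all mechanisms. Its proof is a counting argument in the spirit of Kraft's inequality for prefix codes.

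## 3 The Model

Let $N=\{1,\dots,n\}$ be the set of agents, where agent 1 is the initiator. Agent $i$ owns a house $h_i$ and has a strict preference $\succ_i$ over all houses. A *network* is an undirected graph on $N$, and $r_i$ denotes the set of neighbors of $i$. Her type is $\theta_i=(\succ_i,r_i)$. She may report any strict preference together with any subset of $r_i$.

An agent is *qualified* if she can be reached from agent 1 along reported neighbor sets. A *mechanism* $\pi$ maps each report profile to an allocation of the houses. Unqualified agents keep their houses, and their reports do not affect the allocation. We use the incentive requirements of [15].

**Definition 3.1 (IR and IC).** A mechanism $\pi$ is *individually rational* if $\pi_i(\theta_i,\theta'_{-i})\succeq_i h_i$ for every agent $i$, type $\theta_i$ and reports $\theta'_{-i}$ of the others. It is *incentive compatible* if $\pi_i(\theta_i,\theta'_{-i})\succeq_i\pi_i(\theta_i',\theta'_{-i})$ for all such $i,\theta_i,\theta'_{-i}$ and every report $\theta_i'$ available to $i$.

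**Definition 3.2 (Protected Group).** Fix a mechanism $\pi$, a network $G$ and a group $S\subseteq N$, and let all agents report truthfully. A redistribution of houses within a set of agents is an *improvement* if it makes none of them worse off and one of them better off.

- $\pi$ is *stable on $S$* at $G$ if, at every preference profile, no subset of $S$ can improve on $\pi$ by redistributing its endowments.
- $\pi$ is *optimal on $S$* at $G$ if, at every preference profile, $S$ cannot improve on $\pi$ by redistributing the houses assigned to it.

The group $S$ is *protected* at $G$ if at least one of these holds.

Stable-cc and optimal-cc impose these two conditions on the cliques of qualified agents. Full stability and Pareto optimality impose them on the set $Q(G)$ of all qualified agents. Subsets of protected groups are protected, and protection depends only on the component of agent 1.

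Let $L(G)$ be the size of a largest protected group. Let $q_s(G)$ be the fraction of the $s$-element subsets of $N$ that are protected. We study these quantities on three random networks.

1. **The network $G(n,c/n)$.** Each pair is linked independently with probability $c/n$, where $c>1$ is fixed.
2. **The block model.** There are a fixed number of communities $N^1,\dots,N^R$, with $|N^a|/n\to\nu_a>0$. Agents in communities $a$ and $b$ are linked independently with probability $c_{ab}/n$. The matrix $C=(c_{ab})$ is fixed and symmetric, with positive entries.
3. **The random tree.** The network is uniform among the trees on $m$ agents of $N$ that contain agent 1. All other agents are isolated.

In asymptotic statements, the mechanism may be chosen separately for each size, with full knowledge of the distribution. "With high probability" means with probability tending to 1. We use three standard facts.

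**(F1)** In $G(n,c/n)$, the number of tree components with $k$ vertices, divided by $n$, converges in probability to $k^{k-2}c^{k-1}e^{-ck}/k!$. With high probability, one component has $(\rho+o(1))n$ vertices and all others have $o(n)$, where $\rho>0$ solves $\rho=1-e^{-c\rho}$ [2].

**(F2)** Let $\mathcal T_a$ be the branching tree with root in community $a$, in which a vertex of community $b$ has independent Poisson$(c_{bb'}\nu_{b'})$ numbers of children in each community $b'$. Let $\tau$ be a finite rooted tree with community labels and root label $a$. In the block model, the fraction of agents whose component, rooted at that agent, is isomorphic to $\tau$ converges in probability to $\nu_a\Pr(\mathcal T_a\cong\tau)$ ([1]; [3, Chapter 3]).

**(F3)** The depth $d(T)$ of the random tree, measured from agent 1, has expectation $O(\sqrt m)$ [11].

Finally, put $b_k=k^{k-1}e^{-k}/k!$. These numbers form the Borel distribution, so they sum to 1. The bound $k!\le e\sqrt k\,(k/e)^k$ gives $b_k\ge 1/(ek^{3/2})$.

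## 4 The Boundaries

Throughout this section, $\pi$ is an arbitrary IC and IR mechanism. We first show that protecting a group at one network can forbid protecting another group at a related network. We then count these conflicts.

### 4.1 Impossibility Results

**Lemma 4.1.** *Let $S$ be protected at $G$, with $|S|\ge2$, and arrange $S$ in a cycle. Suppose every member ranks her successor's house first and her own house second. Then every member receives her successor's house, whatever the preferences outside $S$. In particular, $S\subseteq Q(G)$.*

*Proof.* If one member receives her successor's house, IR forces the successor to receive the next house, and so on. Hence either the whole cycle trades or every member keeps her house. In the second case, trading along the cycle is an improvement that violates both conditions of Definition 3.2. ∎

For a network $H$ and a set $D\subseteq N\setminus\{1\}$, let $H-D$ be the network obtained by deleting all edges at $D$. The *boundary* $\partial D$ consists of the agents outside $D$ who have a neighbor in $D$.

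**Lemma 4.2 (Separation).** *Let $D,D'\subseteq N\setminus\{1\}$ have disjoint boundaries in $H$. Let $w\in D'$ and $u\notin\partial D\cup\partial D'\cup\{w\}$. Then the following cannot both hold:*

1. *$K=\partial D\cup\{u,w\}$ is protected at $H-D$;*
2. *$K'=\partial D'\cup\{u\}$ is protected at $H-D'$.*

*Proof.* Suppose both hold. By Lemma 4.1, $w$ is qualified in $H-D$, and hence in $H$. Therefore $\partial D'$ is nonempty and $|K'|\ge2$. Also, $K\cap K'=\{u\}$.

Arrange each of $K$ and $K'$ in a cycle. Let each of their members other than $u$ rank her successor's house first and her own second. Let $u$ rank the house of her $K$-successor first, that of her $K'$-successor second, and her own third. Fix all remaining preferences arbitrarily.

Consider any IR allocation. If $u$ takes her successor's house on one cycle, that whole cycle trades and its last member receives $h_u$. If another member of a cycle takes her successor's house, the trade propagates to the last member of that cycle, who receives $h_u$. Then $u$ can neither keep $h_u$ nor start the other cycle. Thus exactly one of three things happens: $K$ trades, $K'$ trades, or all members of both keep their houses.

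At $H-D$, agent $u$ can obtain her first choice by ranking her own house second, by Lemma 4.1. By IC she obtains it when truthful, so $K$ trades. At $H-D'$, she can secure her second choice in the same way. The cycle $K$ cannot trade there because $w$ is unqualified. Hence $K'$ trades.

Now move from the reports at $H-D$ to the reports at $H$. First restore the neighbor sets of the agents in $D$. They remain unqualified, so nothing changes. Then restore the neighbor sets of the agents in $\partial D$, one at a time. If $K$ trades before such a step, the agent concerned receives her first choice. By IC she still receives it when she reports all her neighbors, so $K$ still trades. Therefore $K$ trades at $H$.

The same argument, starting from $H-D'$, shows that $K'$ trades at $H$. This is a contradiction. ∎

The next definition describes ways to cut small pieces out of a network so that their boundary becomes protected.

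**Definition 4.3 (Pattern).** Fix integers $j,k\ge1$. A *pattern* in $H$ consists of agents $u,v_1,\dots,v_j$ and sets $D_1,\dots,D_j$ with the following properties, where $D=\bigcup_iD_i$ and $V=\{v_i:D_i=\emptyset\}$.

1. Each $D_i$ is either empty or a connected set of at most $k$ agents that contains $v_i$ and not agent 1.
2. The agents $v_i$ are at pairwise distance more than $2k$, and no cycle of length at most $2k$ meets $D$.
3. We have $u\notin\partial D\cup V$, and $\partial D\cup V\cup\{u\}$ is protected at $H-D$.

**Lemma 4.4.** *In any network, a pattern is determined by $(u,v_1,\dots,v_j)$.*

*Proof.* Suppose two different patterns have the same agents, with sets $(D_i)$ and $(D_i')$. By symmetry, assume $D_i'\not\subseteq D_i$ for some $i$. If $D_i$ is empty, let $w=v_i$. Otherwise both sets contain $v_i$, and connectivity gives an agent $w\in D_i'\setminus D_i$ adjacent to $D_i$. By the distance condition, $w$ lies in no other $D_l$. In either case,

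$$w\in D'\setminus D\quad\text{and}\quad w\in\partial D\cup V.$$

Put $H^*=H-(D\cap D')$, $E=D\setminus D'$ and $E'=D'\setminus D$. Then $H^*-E=H-D$ and $H^*-E'=H-D'$. The boundaries of $E$ and $E'$ in $H^*$ are contained in $\partial D$ and $\partial D'$, respectively.

These two boundaries are disjoint. A common member $y$ would lie outside $D\cup D'$ and be adjacent to some $z\in E\cap D_l$ and some $z'\in E'\cap D'_{l'}$. Then $v_l$ and $v_{l'}$ would be within distance $2k$, so $l=l'$. The set $D_l\cup D_l'$ is connected and has at most $2k-1$ agents. A path from $z$ to $z'$ inside it, together with $y$, would form a cycle of length at most $2k$ that meets $D$.

Since subsets of protected groups are protected, $H^*,E,E',u,w$ contradict Lemma 4.2. ∎

### 4.2 The Epidemic Peak Is the Boundary

Lemma 4.4 limits the number of patterns in a network. On the other hand, attaching small unqualified components to a protected group creates patterns. Comparing the two counts gives our main bounds.

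Call two agents *close* if their distance is at most $2k$; in particular, an agent is close to herself. For fixed $k$, counting paths shows that the expected number of close pairs is $O(n)$, both in $G(n,c/n)$ and in the block model.

**Theorem 4.5.** *For every $c>1$ there is a constant $A$ such that, for every IC and IR mechanism and every $s\ge2$, the network $G=G(n,c/n)$ satisfies*

$$\limsup_{n\to\infty}\ \mathbb E\,q_s(G)\ \le\ A\,s^2\,\alpha(c)^s.$$

*Proof.* Write $\alpha=\alpha(c)$ and $p=c/n$. We bound $q_{s+1}$ for $s\ge1$, using patterns with $j=1$ and a fixed $k$ to be chosen below. Every network has at most $n^2$ such patterns.

Given a network $G$, choose:

- a tree component $D$ with $k$ agents that does not contain agent 1, and an agent $v\in D$;
- a protected group $K$ of $s+1$ agents, no two of whom are close, and an agent $u\in K$;
- one new edge from each agent of $K\setminus\{u\}$ to $D$.

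Let $H$ be $G$ with the $s$ new edges added. Then $(u,v,D)$ is a pattern in $H$. Indeed, $\partial D=K\setminus\{u\}$, and agent 1 has the same component in $H-D$ as in $G$. Also, a cycle that meets $D$ must contain a path of $G$ between two distinct members of $K$, so its length exceeds $2k$.

The network $H$ and the pattern determine $G$ and all the choices. Moreover,

$$\Pr(H)=\Pr(G)\left(\frac p{1-p}\right)^s\ge p^s\Pr(G).$$

Let $X$ and $Y$ be the numbers of choices for $D$ and $K$. Summing over $G$ and all the choices gives

$$k(s+1)(kp)^s\,\mathbb E[XY]\le n^2.\tag{1}$$

Since $c\alpha=c-1-\ln c$, fact (F1) says that $kX/n$ converges in probability to $b_ke^{-c\alpha k}/c$. The expected number of $(s+1)$-element sets containing two distinct close agents is $O(n^s)$. Hence

$$\mathbb E Y=\frac{n^{s+1}}{(s+1)!}\bigl(\mathbb E\,q_{s+1}+o(1)\bigr).$$

Both $kX/n$ and $Y/n^{s+1}$ are bounded, so (1) yields

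$$\limsup_{n\to\infty}\ \mathbb E\,q_{s+1}\le\frac{c\,s!\,e^{c\alpha k}}{b_k\,(ck)^s}.$$

Take $k=\lceil s/(c\alpha)\rceil$. Then $(ck)^s\ge(s/\alpha)^s$ and $e^{c\alpha k}\le e^{s+c\alpha}$. With $s!\le e\sqrt s\,(s/e)^s$ and $1/b_k\le ek^{3/2}$, the right side is at most

$$c\,e^{2+c\alpha}\sqrt s\,k^{3/2}\alpha^s=O(s^2\alpha^{s+1}),$$

where the implied constant depends only on $c$. ∎

We next bound the largest protected group in the more general block model. Define

$$g_a(x)=\nu_a\bigl(1-e^{-(Cx)_a}\bigr)-x_a,\qquad 
\alpha(\nu,C)=\max\Bigl\{\sum_a g_a(x):\ x\ge0,\ g(x)\ge0\Bigr\}.$$

Here $x_an$ can be read as the number of lists already read in community $a$, and $g_a(x)n$ as the number of its invited agents whose lists are unread. With one community and $c>1$, the maximum is attained at $x=(\ln c)/c$ and equals $\alpha(c)$.

**Theorem 4.6.** *In the block model, for every IC and IR mechanism and every $\varepsilon>0$, with high probability $L(G)\le(\alpha(\nu,C)+\varepsilon)n$.*

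*Proof.* Suppose not. Round the community shares of a largest protected group down to a sufficiently fine finite grid, and pass to a subsequence. We obtain $\delta>0$ and a vector $\mu\ge0$ with $\sum_a\mu_a>\alpha(\nu,C)$ such that, with probability at least $\delta$, the network has a protected group with exactly $\lfloor\mu_an\rfloor$ agents in each community $a$. Fix such a group $M=M(G)$ whenever one exists.

Give a vertex of community $b$ the weight $e^{(C\mu)_b}$, and let $\phi(D)$ be the product of the weights in a set $D$. Define

$$y_a^{(k)}=\nu_a\,\mathbb E\bigl[\phi(\mathcal T_a)\,;\ |\mathcal T_a|\le k\bigr].$$

We claim that

$$\mu_a+y_a^{(k)}\le\nu_a\qquad\text{for all }a\text{ and }k.\tag{2}$$

Fix $a$, $k$ and $j$. By Lemma 4.4, every network has at most $n|N^a|^j$ patterns with all $v_i\in N^a$. To construct such patterns, take a network $G$ for which $M$ exists and which has at most $n^{3/2}$ close pairs. These networks have total probability at least $\delta-o(1)$.

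Choose $u\in M$. Choose each $v_i\in N^a$ in one of two ways:

- in $M\setminus\{u\}$, with $D_i=\emptyset$;
- in a tree component that has at most $k$ agents and does not contain agent 1, with $D_i$ equal to that component.

By (F2), after discarding networks of total probability $o(1)$,

$$\sum_{v_1,\dots,v_j}\ \prod_i\phi(D_i)=n^j\bigl((\mu_a+y_a^{(k)})^j+o(1)\bigr).\tag{3}$$

Tuples that use a component twice contribute only $O(n^{j-1})$, and we discard them.

Now add any set $F$ of edges between $D$ and $M\setminus\{u\}$. None of these edges is in $G$. Writing $p_e$ for the probability of edge $e$, we have

$$\sum_F\Pr(G+F)=\Pr(G)\prod_{e\in D\times(M\setminus\{u\})}\frac1{1-p_e}=(1+o(1))\Pr(G)\,\phi(D).\tag{4}$$

After normalization, the terms on the left give the law of a random set $F$ that contains each edge $e$ independently with probability $p_e=O(1/n)$.

List the agents $v_i$ chosen in $M$ and the endpoints in $M$ of the edges of $F$, with repetitions. If no two entries are close in $G$, we obtain a pattern in $G+F$. The reason is that any cycle meeting $D$, and any path between two different $v_i$, contains a path of $G$ between two entries.

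The choices with two close entries are negligible. For each close pair of agents, the event that they form two entries contributes $O(n^{j-2})$ to the sum in (3), after averaging over $F$. This is because the weights are bounded and each entry fixes either one $v_i$ or the endpoint of one random edge. The total loss is $O(n^{j-1/2})$.

The network $G+F$ and its pattern determine $G$ and $F$. So (3), (4) and the bound on the number of patterns give, as $n\to\infty$,

$$\delta\Bigl(\sum_b\mu_b\Bigr)\bigl(\mu_a+y_a^{(k)}\bigr)^j\le\nu_a^j.$$

Taking $j$th roots and letting $j\to\infty$ proves (2).

It follows that $y_a=\lim_k y_a^{(k)}$ is finite and that $x=\nu-\mu-y\ge0$. By monotone convergence, $y_a/\nu_a$ is the expectation of $\phi(\mathcal T_a)$ over finite trees. Decomposing $\mathcal T_a$ at its root and using the Poisson generating function, we get

$$y_a=\nu_a\,e^{(C\mu)_a}\exp\Bigl(\sum_bc_{ab}(y_b-\nu_b)\Bigr)=\nu_ae^{-(Cx)_a}.$$

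Thus $g(x)=\nu-y-x=\mu\ge0$. Hence $\sum_a\mu_a\le\alpha(\nu,C)$, a contradiction. ∎

### 4.3 The Boundary on Random Trees

On a random tree, even a small constant fraction of the qualified agents is out of reach.

**Theorem 4.7.** *Let $T$ be the random tree on $m$ agents, and suppose $n\ge10m\ln m$. Every IC and IR mechanism satisfies $\mathbb E\,L(T)=O(\sqrt m\log m)$, with an absolute implied constant.*

*Proof.* Assume $m$ is large and put $k=\lceil4\ln m\rceil$, so that $n\ge(2k+1)m$. Root all trees at agent 1. Give a tree on $j$ agents the weight

$$\omega=e^{-j}\frac{(n-j)!}{(n-1)!}.$$

By Cayley's formula, the trees on $j$ agents have total weight $b_j$, so all trees together have weight at most 1. Attaching a rooted tree of $i$ unused agents below a specified agent, in all possible ways, multiplies the weight by

$$\binom{n-j}{i}\,i^{i-1}e^{-i}\,\frac{(n-j-i)!}{(n-j)!}=b_i.$$

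Let $\beta=\sum_{m<i\le2m}b_i$. Then $\beta\ge1/(8\sqrt m)$.

Call a tree $T$ on $m$ agents *rich* if $L(T)\ge100k(\sqrt m+d(T))$. For each rich $T$, fix a largest protected group $M$ and an agent $u(T)\in M$. An *extension* of $T$ is obtained as follows. Choose a set $S\subseteq M\setminus\{u(T)\}$ of $k$ agents, none an ancestor of another. Below each of them, attach one new tree whose size lies in $(m,2m]$.

*Extensions have large total weight.* Write $d=d(T)$, and call two agents related if one is an ancestor of the other. There are at most $d|M|$ related pairs in $M$, so at least half of its members are related to at most $4d$ others. Choose $S$ greedily among these members. Each step has at least $|M|/2-1-k(4d+1)\ge|M|/4$ options. Hence there are at least $(|M|/(4k))^k$ sets $S$, and the extensions of $T$ have total weight at least

$$\omega(T)\left(\frac{|M|\beta}{4k}\right)^k\ge e^k\,\omega(T).$$

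*Distinct rich trees with the same $u$ have no common extension.* Suppose $H$ extends both $T$ and $T'$, using sets $S$ and $S'$, and that $u(T)=u(T')=u$. Consider the network $H^*=T\cup T'$. Let $D$ consist of the agents of $T'$ outside $T$, and $D'$ of the agents of $T$ outside $T'$. Both sets are nonempty. We have $H^*-D=T$ and $H^*-D'=T'$, and the boundaries in $H^*$ satisfy $\partial D\subseteq S$ and $\partial D'\subseteq S'$.

Take any $y\in\partial D'$ and a child $z\in D'$ of $y$. The subtree of $H$ rooted at $z$ was attached to $T'$, so it has more than $m$ agents. Its root lies in $T$, but it cannot be contained in $T$. It therefore contains an agent $w\in S$, and $w\in D'$. Since $y$ is a strict ancestor of $w$, we have $y\notin S$.

Thus $\partial D$ and $\partial D'$ are disjoint. The group $\partial D\cup\{u,w\}\subseteq S\cup\{u\}$ is protected at $T$, and $\partial D'\cup\{u\}\subseteq S'\cup\{u\}$ is protected at $T'$. As $u\notin S\cup S'$, this contradicts Lemma 4.2.

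*Counting.* An extension has at most $(2k+1)m$ agents, so it extends at most that many rich trees. The rich trees therefore have total weight at most $(2k+1)me^{-k}$. Dividing by $b_m$ gives $\Pr(T\text{ is rich})=O(m^{-3/2}\log m)$. Since $L(T)\le m$, fact (F3) gives

$$\mathbb E\,L(T)\le100k\bigl(\sqrt m+\mathbb E\,d(T)\bigr)+o(1)=O(\sqrt m\log m).\qquad∎$$

## 5 The Mechanisms

We now attain the bounds of Section 4. The idea is to fix an agent's trading partners before reading her report.

### 5.1 Batched Trading Cycles

In TTC, each remaining agent points to the owner of her favorite remaining house. The resulting cycles trade and leave, and the process repeats. For a fixed set of agents, TTC is IR and strategy-proof [12]. No coalition can improve on its outcome using its own endowments, and in particular the outcome is Pareto optimal [13].

> **Batched Trading Cycles (BTC)**
>
> 1. Start with no served agents and with the waiting set $W=\{1\}$.
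> 2. While $W\neq\emptyset$, perform a round:
>    - (a) A *batch rule* selects a nonempty $B\subseteq W$. The only reports it may use are the neighbor sets of served agents.
>    - (b) Run TTC on the agents of $B$ and their houses.
>    - (c) Mark $B$ as served and remove it from $W$. Add to $W$ every unserved agent reported by a member of $B$.
> 3. Agents who are never served keep their houses.

**Theorem 5.1.** *For every batch rule, BTC is IC and IR, and it is both stable and optimal on every batch.*

*Proof.* BTC serves exactly the qualified agents and reads no other reports. Whether agent $i$ is served, and with whom, is decided before her report is read. Her house is then determined by TTC on that batch. So her neighbor set has no effect on her house, and IC and IR follow from the properties of TTC. The batches do not depend on preferences. Hence TTC also gives stability and optimality on each batch at every preference profile. ∎

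Letting some agents wait can produce a larger batch. For example, take the tree with edges $12$, $13$, $24$ and $25$. Serving everyone immediately gives the batches $\{1\},\{2,3\},\{4,5\}$. If agent 3 waits for one round, the batches are $\{1\},\{2\},\{3,4,5\}$.

### 5.2 Batch Rules That Reach the Boundaries

We use two rules, and both break ties by agent index. With either rule, BTC runs in polynomial time.

**Adaptive rule.** The first batch is $\{1\}$. In a later round, let $t$ be the number of served agents. If the previous round did not increase $|W|$, serve all of $W$. Otherwise, serve $\min\{|W|,\lceil t^{3/4}\rceil\}$ agents. This rule uses no information about the population or the distribution of the network.

**Quota rule with vector $z>0$.** In each round, serve as many waiting agents as possible, subject to serving at most $\lfloor z_an\rfloor$ agents of each community $a$ in total. Once no waiting agent fits within the quotas, serve all of $W$ in every remaining round.

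**Theorem 5.2.** *Let $\varepsilon>0$.*

1. *On $G(n,c/n)$ with $c>1$, under the adaptive rule, with high probability either $|Q(G)|\le\varepsilon n$ or some batch has at least $(\alpha(c)-\varepsilon)n$ agents. Consequently, $\liminf_n\mathbb E\,q_s(G)\ge\rho\,\alpha(c)^s$ for every $s\ge2$.*
2. *In the block model there is a quota vector, depending only on $\nu$, $C$ and $\varepsilon$, such that with high probability either $|Q(G)|\le\varepsilon n$ or some batch has at least $(\alpha(\nu,C)-\varepsilon)n$ agents.*
3. *On the random tree with $m$ agents, the largest batch of the adaptive rule has expected size $\Omega(\sqrt m)$.*

The proof is in Appendix A. Part 1 matches the exponential rate in Theorem 4.5, and part 2 matches the constant in Theorem 4.6. Part 3 matches Theorem 4.7 up to a logarithmic factor.

BTC may place two neighbors in different batches, so it is neither stable-cc nor optimal-cc. The bounds of Section 4 apply whether or not a mechanism has those properties.

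## 6 Conclusion

We have measured how much stability and optimality survive invitation incentives on sparse random networks with one initiator. On $G(n,c/n)$, the largest group that an IC and IR mechanism can protect is asymptotically as large as the peak of the invitation process. The same constant gives the exponential rate at which the fraction of protected groups decays with their size. In block models, running TTC in batches also attains the largest possible protected group to first order.

Two gaps remain: the factor $s^2$ in Theorem 4.5 and the factor $\log m$ in Theorem 4.7. Our bounds also rely on dominant strategies, since Lemma 4.2 passes through profiles in which the two ends of a link report it differently. It would be interesting to find the boundary when truthful reporting is only required to be an ex-post equilibrium.

## A Formal Proofs for the Batch Rules

**Lemma A.1.** *Run either rule on the block model. With high probability, the following holds after every round. If $t_b$ agents of each community $b$ have been served, then the number of waiting agents in community $a$ is within $n^{2/3}$ of*

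$$|N^a|\bigl(1-e^{-(Ct)_a/n}\bigr)-t_a.$$

*Proof.* For each community $b$, index $i$ and agent $v\in N^a$, take an independent coin with success probability $c_{ab}/n$. Read the lists of the served agents one at a time. When the $i$th served agent of community $b$ is read, use these coins to decide her links to agents who have not yet been invited. These pairs have not been examined before, so the process has the correct law.

An agent $v\ne1$ has been invited exactly when one of her coins with $i\le t_b$, for some $b$, has succeeded. For each fixed vector $t$, the number of such agents in community $a$ is binomial. Its mean is within $O(1)$ of $|N^a|(1-e^{-(Ct)_a/n})$. Hoeffding's inequality bounds the probability of a deviation larger than $n^{2/3}/2$ by $2e^{-n^{1/3}/2}$. Take a union bound over the communities and the at most $(n+1)^R$ vectors $t$, and subtract the served agents. ∎

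### A.1 Proof of Theorem 5.2, Part 1

The function $f(x)=1-e^{-cx}-x$ is strictly concave and positive on $(0,\rho)$. It attains its maximum $\alpha(c)$ at $x^*=(\ln c)/c$. Choose $\eta>0$ so that $[x^*-\eta,x^*+2\eta]\subset(0,\rho)$ and $f>\alpha(c)-\varepsilon/2$ on this interval. Then choose $\delta\in(0,\varepsilon)$ with $c\delta<x^*-\eta$.

Assume that $n$ is large, that the event of Lemma A.1 holds, and that $|Q(G)|>\delta n$. Measure time by the fraction of agents served. At time $x$, the size of $W$ is within $n^{2/3}$ of $nf(x)$. In particular, the process cannot stop at a time in $(\delta,x^*+2\eta]$.

A round that starts by time $\delta$ ends by time $c\delta+o(1)<x^*-\eta$. Every round that ends in $(\delta,x^*+2\eta]$ serves $\Omega(n^{3/4})$ agents. This is clear if it starts before time $\delta/2$. Otherwise, both the number of served agents and $|W|$ are $\Omega(n)$ when it starts.

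Since $n^{3/4}$ dominates $n^{2/3}$, a round that ends in $(\delta,x^*-\eta]$ increases $|W|$. Likewise, a round that starts and ends in $[x^*+\eta,x^*+2\eta]$ decreases $|W|$. After an increase, the next round serves at most $\lceil n^{3/4}\rceil$ agents. So among the rounds that end after time $\delta$, the first that fails to increase $|W|$ ends in $(x^*-\eta,x^*+2\eta]$. The next batch is all of $W$, and it has at least $(\alpha(c)-\varepsilon)n$ agents.

For $\varepsilon<\alpha(c)$, fact (F1) and symmetry give $\Pr(|Q(G)|>\varepsilon n)\to\rho$. Every subset of a batch is protected, so $\liminf_n\mathbb E\,q_s\ge\rho(\alpha(c)-\varepsilon)^s$. Let $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 5.2, Part 2

We may assume $\alpha(\nu,C)>0$. Let $x\ne0$ attain the maximum. Since $Cx>0$, strict concavity along the ray gives $g_a(\lambda x)>\lambda g_a(x)\ge0$ for all $a$ and all $0<\lambda<1$. Take $\lambda$ near 1 and perturb $\lambda x$ slightly. This gives a vector $z>0$ with $g(z)>0$ and $\sum_ag_a(z)>\alpha(\nu,C)-\varepsilon/2$. We use the quotas $z$.

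Consider a vector $\xi$ with $0\le\xi\le z$ such that

$$\xi_a=z_a\quad\text{or}\quad g_a(\xi)=0\qquad\text{for every }a.\tag{5}$$

We claim that $\xi\in\{0,z\}$. Otherwise, let $a$ minimize $\lambda=\xi_a/z_a$, so that $\lambda<1$. If $\lambda=0$, then $g_a(\xi)>0$ because $(C\xi)_a>0$. If $\lambda>0$, then $\xi\ge\lambda z$ with equality in coordinate $a$, and so $g_a(\xi)\ge g_a(\lambda z)\ge\lambda g_a(z)>0$. Both cases contradict (5).

When the quota phase ends, each community has either filled its quota or run out of waiting agents. Let $t$ be the vector of served counts at that time. On the event of Lemma A.1, $t/n$ satisfies (5) up to an error $o(1)$. By compactness, $t/n$ is within $o(1)$ of $0$ or of $z$.

In the first case no quota is full, so $W$ is empty and $|Q(G)|=o(n)$. In the second case the next batch has $n\sum_ag_a(z)+o(n)\ge(\alpha(\nu,C)-\varepsilon)n$ agents. ∎

### A.3 Proof of Theorem 5.2, Part 3

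Let $m\ge32$, and suppose every batch has fewer than $(m/2)^{3/4}$ agents. Then every round that starts with at least $m/2$ served agents serves all of $W$. Such a round serves all unserved agents of minimum depth, so there are at most $d(T)+1$ of these rounds. Together they serve at least $m/2-(m/2)^{3/4}\ge m/4$ agents.

Hence, on every tree, some batch has size at least

$$\min\left\{(m/2)^{3/4},\ \frac{m}{4(d(T)+1)}\right\}.$$

By (F3) and Markov's inequality, $d(T)=O(\sqrt m)$ with probability at least $1/2$. The expected size of the largest batch is therefore $\Omega(\sqrt m)$. ∎
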